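# An Iterated-Logarithm Lower Bound on Regret for Distributed Constraint Optimisation with Limited Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much communication can be saved by solving a distributed constraint optimisation problem approximately, as DUCT does, rather than exactly, as DPOP does. We consider weighted pairwise constraints of total range at most one, over domains of fixed size $v$, on a pseudo-tree of width $w$. For every fixed $\delta>0$ and all large $w$, any randomised algorithm that sends at most $v^{(1-\delta)w}$ bits per link has worst-case expected regret $\Omega(1/\log^* w)$. The exponent is tight, since DPOP needs only $v^w\,\mathrm{poly}(w)$ bits per link on the same problems. On Boolean domains, for every fixed $r$ and large $w$, the regret is $\Omega(1/r)$ with $2^{w/\log^{(r)}w}$ bits per link. Both bounds are unconditional and allow unlimited local computation. The hard problems have $2^{\mathrm{poly}(w)}$ agents. After rescaling, they satisfy the assumption under which DUCT was analysed.

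## 1 Introduction

Agents that schedule meetings or share radio channels must agree on a joint decision while each knows only its own preferences. Such tasks are modelled as distributed constraint optimisation problems (DCOPs), and communication is often their main cost. The dynamic programming algorithm DPOP (Petcu and Faltings, 2005) solves a DCOP exactly. It sends tables with $v^w$ entries, where $v$ is the domain size and $w$ is the width of the pseudo-tree over which the agents communicate.

Ottens et al. (2017) proposed DUCT, which replaces these tables by a sequence of short messages. They normalise the total cost to $[0,1]$ and bound the regret after $T$ steps by roughly $T^{-1}$, with constants that may depend on the size of the search space. One would like a guarantee in which these constants are polynomial in $w$. Even a much slower rate of this kind would save an exponential factor over DPOP.

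In this paper, we show that no algorithm has such a guarantee. This is easy to see if a single constraint may involve $w$ variables, so we allow only pairwise constraints. A table can then be encoded with one gadget per entry, but after normalisation each gadget is worth only about $v^{-w}$. That encoding is consistent with a $T^{-1}$ rate.

We give an encoding in which every entry is worth $\Omega(1/\log^* w)$, while the width grows only by a factor $1+\delta$. Here $\log^* w$ is the number of logarithms needed to bring $w$ down to at most one. For fixed $v$ and $\delta$, the worst-case regret therefore stays at $\Omega(1/\log^* w)$ until a link has carried $v^{(1-\delta)w}$ bits. The result is asymptotic in $w$, and it uses weighted constraints and $2^{\mathrm{poly}(w)}$ agents.

After reviewing earlier work in Section 1.1, we fix the model in Section 2 and build the hard problems in Section 3. Section 4 states the lower bounds and applies them to DUCT. Section 5 lists what remains open. The longer proofs are in Appendix A.

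### 1.1 Related work and our contribution

Lower bounds for distributed optimisation usually reduce from set disjointness, and so do ours. Bachrach et al. (2019) show that exact weighted maximum cut on $N$ vertices can force $\Omega(N^2)$ bits across a cut of $O(\log N)$ edges. Their graphs have one small cut but large width. Langberg et al. (2019) give tight bounds for exact inference over a network when arity and degeneracy are constant. Exponential lower bounds are also known for exact cut sparsifiers (Karpov et al., 2017) and, in terms of treewidth, for extended formulations (Faenza et al., 2018). We know of no published communication bound that is exponential in the width and tolerates a regret of even $1/\mathrm{poly}(w)$ for normalised pairwise constraints.

Our construction starts from the sum-check protocol (Lund et al., 1992). Aaronson and Wigderson (2009) applied it to communication problems, and Abboud et al. (2017) and Chen et al. (2019) used such protocols to create approximation gaps. The obstacle is that a prover can defeat sum-check by cheating in one round, which carries little weight.

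The closest earlier work is by Condon et al. (1997) and Arnon et al. (2022), who overcome this obstacle for stochastic constraint problems. From them we take the idea of maintaining many partial executions at once. Their transformations increase the proof length polynomially or more, which here would change the exponent.

Our contribution is a way to do this while storing almost nothing beyond the input. Earlier states are kept or discarded by a tournament whose coins are tossed after the states are written. These tournaments are then nested at increasingly coarse resolutions. The comparison of states at many time scales is inspired by Erdős et al. (1975) and Charikar et al. (2007), and our telescoping argument is akin to that of Drucker (2013).

We also need a local checker of linear size. Such checkers are due to Ben-Sasson et al. (2017) and Ron-Zewi and Rothblum (2020). We prove the variant that we use, with a random-combination test as in Ames et al. (2017).

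## 2 Distributed Constraint Optimisation

Each agent owns one variable. We write $\log$ for the binary logarithm and $\log^{(r)}$ for its $r$-fold iterate.

**Definition 1** (Normalised pairwise DCOP). A pairwise DCOP has variables with at most $v$ values each, and a cost $f=\sum_{i=1}^M f_i$. Each constraint $f_i$ is a real function of at most two variables. The problem is *normalised* if $\min f_i=0$ for all $i$ and $\sum_i\max f_i\le1$. We write $f^*=\min f$.

This is the normalisation of Ottens et al. (2017, Section 3.3). There are no hard constraints.

### 2.1 Agent communication

**Definition 2** (Pseudo-tree). A pseudo-tree is a rooted spanning tree of the constraint graph in which each pairwise constraint joins a variable to one of its ancestors. The *separator* of a variable is the set of its proper ancestors that share a constraint with it or with one of its descendants. The *width* is the size of the largest separator.

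We let every agent know the pseudo-tree and all pairwise constraints. Only the unary constraints are private to their owners. The agents share random bits and have unlimited computing power.

**Definition 3** (Algorithms and regret). For integers $T,B\ge1$, a $(T,B)$-*algorithm* runs for $T$ steps. In step $t$, the agents exchange at most $B$ bits over each tree edge and then choose an assignment $\mathbf x^t$. The *simple regret* is
$$\rho_T\triangleq\min_{t\le T}f(\mathbf x^t)-f^*.$$

As usual in communication complexity, silence and timing carry no information. An algorithm that only outputs a final answer is covered by $T=1$.

For example, round each constraint down to a multiple of $\epsilon/M$ and run DPOP. This achieves regret at most $\epsilon$ with
$$T=1,\qquad B=O\big(v^w\log(M/\epsilon)\big). \tag{1}$$
One tree traversal of DUCT sends a context and two numbers over each edge. If numbers have $\mathrm{poly}(w)$ bits, DUCT has $B=\mathrm{poly}(w)$.

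## 3 The Hard Problems

The variables at the top of our pseudo-tree spell a string $a$. Below them hang two subtrees. The first is cheap only if $a$ lies in a private set $S$, and the second only if $a$ lies in a private set $S'$. We describe each subtree as a game in which a prover argues that $a$ belongs to the set.

The construction has the following parameters: integers $k$ and $n=k\lceil\log v\rceil$, a field $\mathbb F$ of size $q=2^b$, integers $L_1,\dots,L_R$, and strides $g_0<g_1<\dots<g_R=n$. Each stride divides the next, and $g_0$ divides $k$.

### 3.1 Games

A *register* of size $s$ consists of $2s$ Boolean variables. For each $s$ we fix a binary linear code of dimension $s$, length $2s$ and constant relative distance, which exists by the Gilbert–Varshamov bound. The *content* of a register is the message of the nearest codeword, with ties broken in a fixed way.

A *game* is a finite program with three kinds of instruction:

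- The prover *writes* a new register.
- Chance *draws* a public random value.
- The game *tests* a system of equations of degree at most two over $\mathbb F_2$ in the contents of at most three registers. Each test has a weight.

The *history* is the sequence of values drawn so far. The instructions depend only on the history, and play continues when a test fails. A *strategy* specifies each written register as a function of the history. The *penalty* is the total weight of the failed tests.

**The input.** There are $k$ variables with $v$ values, each read as $\lceil\log v\rceil$ bits. We divide them into $g_0$ equal groups. Each group receives at most $n/g_0$ Boolean parity variables, which make it a register under a systematic linear code. Let $P$ be the total number of parity variables. Let $\theta$ be a lower bound on the relative distance of all our codes.

The contents of these registers form $a\in\{0,1\}^n$. We number its bits so that group $p\in\{1,\dots,g_0\}$ holds $a_p,a_{g_0+p},a_{2g_0+p},\dots$. Let $U\subseteq\{0,1\}^n$ be the set of $v^k$ strings that the $k$ variables can spell. The private sets are subsets of $U$.

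### 3.2 Claims: the basic protocol

A *claim of level* $\ell$ is a pair $(\Phi,z)$. Its *table* $\Phi:\{0,1\}^{n-\ell}\to\mathbb F$ is determined by $S$ and the history. Its *value* $z\in\mathbb F$ is part of the content of a register. The claim is *true* if $z=\Phi(a_{\ell+1},\dots,a_n)$. Only values occupy variables.

New claims arise in three ways. In each case the game prescribes the tables and the prover writes the values.

- **Copy.** The new claim has the same table as an old one. The test is that their values agree.
- **Split.** A claim $(\Phi,z)$ of level $\ell$ gives the claims $(\Phi(0,\cdot),z_0)$ and $(\Phi(1,\cdot),z_1)$ of level $\ell+1$. The test is $z=(1-a_{\ell+1})z_0+a_{\ell+1}z_1$.
- **Merge.** Given claims $(\Phi_j,z_j)$ of the same level, chance draws independent uniform $r_j\in\mathbb F$. The new claim is $(\sum_jr_j\Phi_j,z)$, and the test is $z=\sum_jr_jz_j$. Empty sums are zero.

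True claims pass all these tests. Conversely, suppose that an old claim is false and the test passes. After a copy or a split, some new claim is false. The same holds after a merge, unless the coefficients cancel the errors. We call such a merge *unlucky*. This has probability $1/q$, because the old values are fixed before the coefficients are drawn.

For each $i$ we define a procedure $\mathrm{Advance}_i$ with $n/g_i$ *lanes*, numbered from zero. In lane $\lambda$, it receives a claim of level $\lambda g_i$ and returns a claim of level $(\lambda+1)g_i$. The received claims lie in one register, and so do the returned claims.

$\mathrm{Advance}_0$ is plain sum-check. It repeats the following $g_0$ times: split the current claim in every lane, then merge the two results in every lane. Each of these two operations uses one new register and one test of weight 1 for all lanes together. The $p$-th split reads only input group $p$.

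With $g_0=n$ this would already reduce a claim about $a$ to a claim about a constant. However, one failed test out of $2n$ would let the prover replace a false claim by a true one.

### 3.3 Tournaments: the robust protocol

Let $i\ge1$, $m=g_i/g_{i-1}$ and $L=L_i$. Lane $\lambda$ of $\mathrm{Advance}_i$ has *rungs* $h=0,\dots,m$, where rung $h$ holds claims of level $\lambda g_i+hg_{i-1}$. Claims of different lanes are kept apart. For $h<m$, rung $h$ feeds lane $\lambda m+h$ of $\mathrm{Advance}_{i-1}$, whose output belongs to rung $h+1$.

Algorithm 1 runs $2^L$ *trials*. Each trial gathers the claims of a few earlier trials and advances them by one rung. The earlier trials are stored in $L$ *slots*, which are local to the call and initially empty.

**ALGORITHM 1:** $\mathrm{Advance}_i$ for $i\ge1$, with test weights in brackets

```
Function Trial()
    // All weights here, including those in the recursive call,
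    // are multiplied by 2^(-L).
    write one register, the inbox, that copies the received claims
        (on rung 0) and all claims of the states in occupied slots
    test the copy of the received claims                      [1]
    for each occupied slot, test the copy of its state        [8/L]
    merge the inbox claims of each lane and rung,
        writing all results in one register x                 [9]
    y = Advance_{i-1}(rungs 0,...,m-1 of x)
    return the state (x,y)

Function Tournament(j)
    if j = 0 then return Trial()
    s0 = Tournament(j-1)
    put s0 in slot j;  s1 = Tournament(j-1);  empty slot j
    chance tosses a fair coin c;  return s_c

(x,y) = Tournament(L)
copy rung m of x, in every lane, into the output register     [1]
```

The prover must write a state before learning whether it will be kept. More precisely:

> **(★)** Conditionally on the history at the end of any one of its trials, a call of Tournament($j$) returns that trial with probability $2^{-j}$.

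This holds because all $j$ relevant coins are tossed after the trial ends.

The game $\mathcal G_S$ begins with a claim of level 0 whose table is the indicator of $S$. It tests that the value is 1, runs $\mathrm{Advance}_R$, and tests that the resulting claim of level $n$ is true. A table of level $n$ is a constant, so the closing test compares a register with a constant. Both tests have weight 1. Only the closing test depends on $S$.

Each level of recursion adds at most $1+8+9+1=19$ to the total weight of a play. This total is therefore at most
$$W\triangleq2g_0+19R+2. \tag{2}$$

### 3.4 Pairwise constraints and normalisation

The next lemma replaces a test by small constraints, at linear cost in space. Its game may write arbitrary blocks of Boolean variables.

**Lemma 1.** *Every test on registers of at most $s$ bits each has a checking game with $2^{\mathrm{poly}(s)}$ possible histories. Each play writes $O(s)$ new Boolean variables and ends with a 3-CNF formula of $O(s)$ clauses on these variables and the bits of the registers.*

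1. *If the registers hold codewords that pass the test, some strategy always satisfies every clause.*
2. *If the test fails, every strategy violates an expected fraction $\Omega(\theta^2)$ of the clauses.*

To build the DCOP, arrange the input and parity variables in a path. Below its last variable, unfold $\mathcal G_S$ and $\mathcal G_{S'}$ as two subtrees. A write appends a path of new variables. A draw starts one branch per outcome. A test attaches its unfolded checking game as a side branch. An assignment to a subtree is then exactly a strategy for the game and its checking games.

For a clause, let $l_1,l_2,l_3$ indicate that its literals are false. Append a Boolean variable $u$ and use the identity
$$l_1l_2l_3=\min_{u\in\{0,1\}}\big[l_1l_2+l_1l_3+l_2l_3+u-ul_1-ul_2-ul_3\big]. \tag{3}$$
These are seven constraints, each of range at most one. Multiply them by the probability of reaching the formula and by the weight of the test, and divide by the number of clauses in the formula.

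The closing test is treated differently. Using unary constraints, we charge the probability of reaching it times the fraction of bits in which the register differs from the required codeword. If the test fails, this fraction is at least $\theta/2$.

Finally, add a zero constraint on every tree edge, subtract from each constraint its minimum, and divide by $14W$. The result is a normalised pairwise DCOP $f_{S,S'}$ with a pseudo-tree. The set $S$ affects only unary constraints of the first subtree, and $S'$ only those of the second.

## 4 Theoretical Analysis

We first state the lower bounds, then the lemmas behind them, and then the consequences for DUCT.

**Theorem 1.** *Fix $v\ge2$ and $\delta\in(0,1)$. There is $c=c(v,\delta)>0$ such that, for all sufficiently large $w$, there is a family of normalised pairwise DCOPs with the following properties.*

1. *The problems have domains of size at most $v$ and at most $2^{\mathrm{poly}(w)}$ agents and constraints. They share a pseudo-tree of width at most $w$ and differ only in unary constraints.*
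2. *Every $(T,B)$-algorithm with $TB\le v^{(1-\delta)w}$ has, on some problem of the family,*
$$\mathbb E\,\rho_T\ge\frac{c}{\log^*w}.$$

By (1), DPOP reaches regret $2^{-w}$ on this family with $v^w\mathrm{poly}(w)$ bits per link, so the exponent cannot be improved. For a regret that does not depend on $w$, we lose a slowly growing factor in the exponent.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every integer $r\ge1$ and all sufficiently large $w$, there is a family as in part 1 of Theorem 1, with $v=2$, on which every $(T,B)$-algorithm with $TB\le2^{w/\log^{(r)}w}$ has worst-case expected regret at least $c/r$.*

### 4.1 Analysis of the games

Think of $X_t$ below as the highest rung with a false claim before trial $t$ advances its claims, and of $Y_t$ as the highest such rung afterwards. The lemma says that trials can keep climbing only if they often fall behind the stored states.

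**Lemma 2.** *Fix a strategy and the history at the start of Tournament($L$). Give each trial $t$ a label $(X_t,Y_t)$ of integers $0\le X_t\le Y_t\le m$, determined by the history at its end. Say that $t$* drops *slot $j$ if, during $t$, this slot holds a trial $s$ with $Y_s>X_t$. For a uniformly random trial $t$, independent of the play,*
$$\mathbb P(Y_t>X_t)\le\frac8L\sum_{j=1}^L\mathbb P(t\text{ drops slot }j)+\frac{16\ln(m+1)}L.$$

**Lemma 3.** *Fix the input, a strategy, the history at the start of a call of $\mathrm{Advance}_i$, and a lane whose received claim is false. Measure the penalty of the call before any scaling by its callers. Then*
$$\mathbb P(\text{the returned claim of this lane is true})\le\mathbb E[\text{penalty}]+e_i,$$
*where*
$$e_i\triangleq\frac{g_0+9i}{q}+16\sum_{j=1}^i\frac{\ln(g_j+1)}{L_j}.$$

The coefficient of the penalty is exactly one at every level. Nesting therefore costs only the additive increase in (2).

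**Lemma 4.** *The width of the pseudo-tree is at most*
$$k+P+O\Big(bn\Big(\frac1{g_0}+\sum_{i=1}^R\frac{L_i}{g_{i-1}}\Big)\Big). \tag{4}$$
*Moreover, there is an absolute constant $c_1>0$ such that, if $e_R\le1/2$, every $(T,B)$-algorithm with $\mathbb E\,\rho_T\le c_1\theta^2/W$ on all problems $f_{S,S'}$ has $TB=\Omega(v^k/n)$.*

These bounds explain the iterated logarithm. Lemma 3 needs $L_i$ to be somewhat larger than $\log g_i$, while (4) needs it to be much smaller than $g_{i-1}$. The strides can thus grow like a tower, and $O(\log^*n)$ levels suffice.

### 4.2 Consequences for DUCT

Assumption 1 of Ottens et al. (2017) has parameters $\beta$ and $\gamma$. It requires that, in every set of assignments and for every $\epsilon\ge\gamma^{1/\beta}$, at most a fraction $\gamma\epsilon^{-\beta}$ of the set is more than $\epsilon$ worse than its best member. Their Theorem 4 also involves the gap $\Delta$ between the best costs under the two values of a binary root.

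**Corollary 1.** *Fix $\beta>0$ and $\gamma\in(0,1]$, and let $\Delta=\gamma^{1/\beta}/2$. Theorems 1 and 2 hold, with $c$ replaced by $c\Delta$, for problems that satisfy this assumption and have a binary root with gap $\Delta$.*

*Proof.* Multiply all costs by $\Delta$. Add a binary root with unary costs $0$ and $\Delta$, joined to the old root by a zero constraint. All total costs now lie in $[0,\gamma^{1/\beta}]$, so the fraction in the assumption is zero. The regret is at least $\Delta$ times the regret in the original problem. □

Suppose that an algorithm with $B=2^{o(w)}$ guarantees $\mathbb E\,\rho_T\le\kappa\ln T/T$ on these problems for all $T\ge2$. Taking $T=\lfloor v^{(1-\delta)w}/B\rfloor$ gives $\kappa\ge v^{(1-2\delta)w}$ for large $w$. The constant in a bound of the form given for DUCT must therefore have the same exponent as DPOP's table size, even when $\beta$, $\gamma$ and $\Delta$ are fixed. This applies to every sampling rule and every confidence bound.

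## 5 Conclusions

For normalised pairwise DCOPs over a fixed domain, reaching regret $o(1/\log^*w)$ has the same worst-case communication exponent as DPOP. Any larger guaranteed saving at this accuracy must rely on more than the width and the assumption used for DUCT.

This does not conflict with DUCT's experimental performance, since our problems are very large. Exponential size is unavoidable, because otherwise the agents could cheaply forward all their rounded preferences to the root. We do not know whether $2^{O(w)}$ agents suffice. We have also not obtained the full exponent at constant regret: whether $2^{o(w)}$ bits per link achieve every fixed regret remains open.

## References

S. Aaronson and A. Wigderson. 2009. Algebrization: A new barrier in complexity theory. *ACM Trans. Comput. Theory* 1(1).

A. Abboud, A. Rubinstein, and R. Williams. 2017. Distributed PCP theorems for hardness of approximation in P. In *FOCS*.

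S. Ames, C. Hazay, Y. Ishai, and M. Venkitasubramaniam. 2017. Ligero: Lightweight sublinear arguments without a trusted setup. In *CCS*.

G. Arnon, A. Chiesa, and E. Yogev. 2022. Hardness of approximation for stochastic problems via interactive oracle proofs. In *CCC*.

N. Bachrach, K. Censor-Hillel, M. Dory, Y. Efron, D. Leitersdorf, and A. Paz. 2019. Hardness of distributed optimization. In *PODC*.

E. Ben-Sasson, A. Chiesa, A. Gabizon, M. Riabzev, and N. Spooner. 2017. Interactive oracle proofs with constant rate and query complexity. In *ICALP*.

E. Ben-Sasson and M. Sudan. 2008. Short PCPs with polylog query complexity. *SIAM J. Comput.* 38(2).

M. Charikar, K. Makarychev, and Y. Makarychev. 2007. On the advantage over random for maximum acyclic subgraph. In *FOCS*.

L. Chen, S. Goldwasser, K. Lyu, G. Rothblum, and A. Rubinstein. 2019. Fine-grained complexity meets IP = PSPACE. In *SODA*.

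A. Condon, J. Feigenbaum, C. Lund, and P. Shor. 1997. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.* 26(2).

I. Dinur. 2007. The PCP theorem by gap amplification. *J. ACM* 54(3).

A. Drucker. 2013. High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory* 5(3).

P. Erdős, R. Graham, and E. Szemerédi. 1975. On sparse graphs with dense long paths. *Comput. Math. Appl.* 1.

Y. Faenza, G. Muñoz, and S. Pokutta. 2018. New limits of treewidth-based tractability in optimization. arXiv:1807.02551.

B. Kalyanasundaram and G. Schnitger. 1992. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.* 5(4).

N. Karpov, M. Pilipczuk, and A. Zych-Pawlewicz. 2017. An exponential lower bound for cut sparsifiers in planar graphs. arXiv:1706.06086.

M. Langberg, S. Li, S. V. Mani Jayaraman, and A. Rudra. 2019. Topology dependent bounds for FAQs. In *PODS*.

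C. Lund, L. Fortnow, H. Karloff, and N. Nisan. 1992. Algebraic methods for interactive proof systems. *J. ACM* 39(4).

B. Ottens, C. Dimitrakakis, and B. Faltings. 2017. DUCT: An upper confidence bound approach to distributed constraint optimization problems. *ACM Trans. Intell. Syst. Technol.* 8(5).

A. Petcu and B. Faltings. 2005. A scalable method for multiagent constraint optimization. In *IJCAI*.

N. Ron-Zewi and R. Rothblum. 2020. Local proofs approaching the witness length. In *FOCS*.

A. Schönhage. 1977. Schnelle Multiplikation von Polynomen über Körpern der Charakteristik 2. *Acta Informatica* 7.

D. Spielman. 1996. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory* 42(6).

## A Appendix

Besides the Gilbert–Varshamov bound, we use four published results.

- **Assignment testers** (Dinur, 2007, building on Ben-Sasson and Sudan, 2008). Every Boolean circuit of size $s$ has a 3-CNF formula of size $s\,\mathrm{polylog}\,s$, on its inputs and new variables, with two properties. Every accepted input extends to a satisfying assignment. If an input differs from every accepted input in at least a fraction $\eta$ of its bits, every extension violates a fraction $\Omega(\eta)$ of the clauses. (Dinur's constraints over a constant alphabet become 3-clauses with a constant loss.)
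- **Efficient codes** (Spielman, 1996). There are systematic binary codes of constant rate and constant relative distance with encoding circuits of linear size.
- **Fast arithmetic** (Schönhage, 1977). Multiplication in $\mathbb F_{2^t}$ has circuits of size $t\,\mathrm{polylog}\,t$.
- **Disjointness** (Kalyanasundaram and Schnitger, 1992). Two parties with shared randomness need $\Omega(|U|)$ bits to decide, with error at most $1/3$, whether their subsets of $U$ intersect.

### A.1 Collected proofs

***Proof of Lemma 1.*** Let $d\ge2$ be least with $d^2(8d+3)\ge3s$, and let $\mathbb K$ be the field of size $2^{8d+3}$. Repeat the bits of each register until they fill between $s/2$ and $s$ positions, and pad with zeros. Read the result as a matrix $y\in\mathbb K^{d\times d}$.

Let $\mathcal Z$ be the set of matrices obtained in this way from codewords that pass the test. The codes are linear, so $\mathcal Z$ is the solution set of a quadratic system over $\mathbb F_2$. After discarding dependent equations, the system has $O(s^2)$ of them.

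A word is at relative distance at least $\theta/2$ from every codeword other than the one it decodes to. Hence, if the test fails, $y$ differs from every member of $\mathcal Z$ in at least a fraction $\eta=\Omega(\theta)$ of its bits, where $\eta\le1$.

Fix distinct $\alpha_1,\dots,\alpha_{8d}\in\mathbb K$. For a matrix $u$, let $u(\cdot)$ be the vector of $d$ polynomials of degree less than $d$ such that $u(\alpha_i)$ is row $i$ of $u$ for $i\le d$. With $\mathrm{Tr}:\mathbb K\to\mathbb F_2$ the trace,
$$\langle u,u'\rangle\triangleq\mathrm{Tr}\sum_{i\le d}u(\alpha_i)\cdot u'(\alpha_i)$$
is a symmetric non-degenerate $\mathbb F_2$-bilinear form. Since bits equal their squares, every quadratic equation in $u$ can be written as $\langle u,Au\rangle=\sigma$ for an $\mathbb F_2$-linear map $A$.

*The checking game.* Each object below is stored with a Spielman code, and its name refers to its decoded content.

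1. The prover writes vectors $Y_1,\dots,Y_{8d}\in\mathbb K^d$, each encoded separately. An honest prover uses $Y_i=y(\alpha_i)$.
2. Chance draws a uniformly random $\mathbb F_2$-combination $\langle u,Au\rangle=\sigma$ of the equations. The prover writes $Z_1,\dots,Z_{8d}$ in the same way. An honest prover uses $Z_i=z(\alpha_i)$ with $z=Ay$.
3. Chance draws uniform $r\in\mathbb K^{d\times d}$ and $\xi\in\mathbb K^{2d}$. Let $r'=A^*r$, where $A^*$ is the adjoint. The prover writes, in one block, polynomials $F$ of degree less than $2d$ and $Q$ of degree less than $d$. An honest prover uses
$$F=(y(\cdot)+r(\cdot))\cdot z(\cdot)+r'(\cdot)\cdot y(\cdot),\qquad Q=\xi\cdot(y(\cdot),z(\cdot)).$$
4. Chance draws a uniform $i\le8d$. A circuit reads the blocks of $Y_i$, $Z_i$ and $(F,Q)$. It checks that they are codewords and that
$$\begin{aligned}
\mathrm{Tr}\textstyle\sum_{j\le d}F(\alpha_j)&=\sigma,\\
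F(\alpha_i)&=(Y_i+r(\alpha_i))\cdot Z_i+r'(\alpha_i)\cdot Y_i,\\
Q(\alpha_i)&=\xi\cdot(Y_i,Z_i).
\end{aligned}\tag{5}$$
If $i\le d$, it also reads row $i$ of $y$ and checks that it equals $Y_i$. The final formula is the assignment tester of this circuit, and the prover writes its new variables.

All quantities determined by the history are hard-wired. The first equation of (5) is a parity of $O(d^2)$ bits, and the other two need $O(d)$ field operations. The circuit and its tester thus have size $d^2\,\mathrm{polylog}\,d$. In total, a play writes $O(d^3)=O(s)$ variables.

If $y\in\mathcal Z$, honest play satisfies (5), because in characteristic two
$$\langle y+r,Ay\rangle+\langle A^*r,y\rangle=\langle y,Ay\rangle=\sigma.$$

*Soundness.* Suppose that the test fails. Let $y'$ be a matrix for which $y'(\alpha_i)=Y_i$ holds for as many $i$ as possible. Define $z'$ from the $Z_i$ in the same way. Then $y'$ is fixed before the draw of step 2, and $z'$ before the draws of step 3. Consider two events.

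The first is that $y'\notin\mathcal Z$ and yet
$$\langle y',z'\rangle+\langle r,z'+Ay'\rangle=\sigma. \tag{6}$$
If $y'\notin\mathcal Z$, it violates the equation of step 2 with probability $1/2$. In that case (6) fails surely if $z'=Ay'$, and with probability $1/2$ otherwise. So the first event has probability at most $3/4$.

The second is that, on some set of indices, the scalars $\xi\cdot(Y_i,Z_i)$ agree with a polynomial of degree less than $d$, although the vectors $(Y_i,Z_i)$ agree with no vector of such polynomials. For a fixed set, the offending $\xi$ lie in a proper $\mathbb K$-subspace. So the second event has probability at most $2^{8d}/|\mathbb K|=1/8$.

Call $i$ *good* if the contents satisfy (5) and, when $i\le d$, row $i$ of $y$ differs from $Y_i$ in at most a fraction $\eta/4$ of its bits. We claim that, if neither event occurs, more than $\eta d/4$ indices are not good.

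Otherwise, at least $7d$ indices are good. By the last equation of (5) and the absence of the second event, the vectors $(Y_i,Z_i)$ agree with polynomials of degree less than $d$ on the good indices. These polynomials must be $y'(\cdot)$ and $z'(\cdot)$, since two sets of $7d$ indices share at least $d$. Consequently $y$ is within relative distance $\eta/4+\eta/4$ of $y'$, so $y'\notin\mathcal Z$.

Moreover, $F$ agrees with $(y'(\cdot)+r(\cdot))\cdot z'(\cdot)+r'(\cdot)\cdot y'(\cdot)$ at $2d$ or more points, and so equals it. The first equation of (5) now gives (6). This is the first event, a contradiction.

Thus the drawn index is not good with probability at least $\frac18\cdot\frac\eta{32}$. Each block read by the circuit has $\Theta(d^2)$ bits. At an index that is not good, reaching an accepted input requires changing either a decoded content or more than a fraction $\eta/4$ of the row of $y$. The input is therefore $\Omega(\eta)$-far from every accepted input. The expected fraction of violated clauses is $\Omega(\eta^2)=\Omega(\theta^2)$. □

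***Proof of Lemma 2.*** Entropy $H$ and divergence $\mathrm{KL}$ use natural logarithms. Consider a call of Tournament($j$) with $j\ge1$, and condition on the history at its start.

Let $Z^0=(X^0,Y^0)$ and $Z^1=(X^1,Y^1)$ be the labels returned by its two halves, with joint law $\nu$. Let $\mu_0$ be the law of $Z^0$. Let $\mu_1^h$ be the law of $Z^1$ given the history $h$ at the start of the second half. The label returned by the call has law $\mu=\frac12\mu_0+\frac12\mathbb E\mu_1^h$. Put
$$\begin{aligned}
D&\triangleq H(\mu)-\tfrac12H(\mu_0)-\tfrac12\mathbb EH(\mu_1^h)\\
&=\tfrac12\mathrm{KL}(\mu_0\|\mu)+\tfrac12\mathbb E\,\mathrm{KL}(\mu_1^h\|\mu).
\end{aligned}$$
Let $\pi=\mu\otimes\mu$. Since $h$ determines $Z^0$, the chain rule and convexity give $\mathrm{KL}(\nu\|\pi)\le2D$.

Let $E$ be the event $Y^0>X^1$. If $Y^0>X^0$ and $E$ fails, then $Y^1\ge X^1\ge Y^0>X^0$, which is $E$ with the two labels exchanged. By the symmetry of $\pi$, it follows that $\mu(Y>X)\le2\pi(E)$.

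The variational formula for the divergence, applied to $-\ln2$ times the indicator of $E$, gives
$$\mathrm{KL}(\nu\|\pi)\ge-\nu(E)\ln2-\ln\big(1-\pi(E)/2\big)\ge\pi(E)/2-\nu(E).$$
Combining these inequalities,
$$\mu(Y>X)\le4\nu(E)+8D. \tag{7}$$

Now take expectations over the starting history, and average (7) over the $2^{L-j}$ calls of Tournament($j$). By (★), the left side becomes $\mathbb P(Y_t>X_t)$. Also by (★), $\nu(E)$ becomes $2\,\mathbb P(t\text{ drops slot }j)$, because slot $j$ is occupied during exactly half of the trials.

Finally, $D$ becomes $H_j-H_{j-1}$. Here $H_j$ is the average, over the calls of Tournament($j$), of the conditional entropy of the returned label given the starting history. Averaging over $j$ proves the lemma, since $H_L-H_0\le2\ln(m+1)$. □

***Proof of Lemma 3.*** For $i=0$, the returned claim is false unless a test of weight 1 fails or one of the lane's $g_0$ merges is unlucky. This gives the bound with $e_0=g_0/q$.

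Let $i\ge1$, and consider only the given lane. For a trial $t$ with state $(x,y)$, let $X_t$ be the highest rung with a false claim in $x$. Let $Y_t$ be the highest rung with a false claim in $x$ or $y$. In both cases use 0 if there is none, so that $0\le X_t\le Y_t\le m$.

Take $t$ uniform and independent of the play. Let $p_{\rm in}$, $p_j$ and $p_{\rm mer}$ be the probabilities that its test of the received claims, its test of slot $j$, and its merge test fail. Let $p_{\rm rec}$ be the expected penalty of its recursive call, before the factor $2^{-L}$. Let $p_{\rm out}$ be the probability that the final copy test fails. Then
$$\mathbb E[\text{penalty}]=p_{\rm in}+\frac8L\sum_jp_j+9p_{\rm mer}+p_{\rm rec}+p_{\rm out}. \tag{8}$$

Suppose that slot $j$ holds a trial $s$. If $Y_s=0$, the slot cannot be dropped. If $Y_s\ge1$ and the test of the slot passes, the inbox has a false claim on rung $Y_s$. Then $X_t\ge Y_s$, unless the merge on that rung is unlucky or the merge test fails. Hence
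$$\mathbb P(t\text{ drops slot }j)\le p_j+p_{\rm mer}+1/q. \tag{9}$$

Next, $X_t=Y_t<m$ can happen in two ways. In the first, $x$ has no false claim. Since the received claim is false, this has probability at most $p_{\rm in}+p_{\rm mer}+1/q$. In the second, the claim of $x$ on rung $X_t$ is false, but the recursive call returns a true claim on rung $X_t+1$. As $X_t$ is determined before that call starts, the induction hypothesis applies. Hence
$$\mathbb P(X_t=Y_t<m)\le p_{\rm in}+p_{\rm mer}+1/q+p_{\rm rec}+e_{i-1}. \tag{10}$$

The returned claim is false if the winning trial has $X=m$ and the final copy test passes. By (★), it is therefore true with probability at most
$$p_{\rm out}+\mathbb P(X_t<m)\le p_{\rm out}+\mathbb P(Y_t>X_t)+\mathbb P(X_t=Y_t<m).$$
By Lemma 2, (9) and (10), this exceeds (8) by at most
$$e_{i-1}+\frac9q+\frac{16\ln(m+1)}L\le e_i.\qquad\square$$

***Proof of Lemma 4.*** *Width.* Apart from the parent, a separator contains only variables that have been written and may still be used. The input accounts for $k+P$ of these. At most one call of each $\mathrm{Advance}_i$ is active at any time.

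A call of $\mathrm{Advance}_0$ retains $O(bn/g_0)$ variables. For $i\ge1$, a call retains at most $L_i+1$ states, one inbox and its output. A state has $O(bn/g_{i-1})$ variables, and the inbox has $O(L_ibn/g_{i-1})$. The variables of a checking game occur only in its own side branch, and their number is linear in the largest register tested. Summing gives (4).

*Gap.* Consider the costs before the final shift and division. By (3) and Lemma 1, the cost of each subtree is at least $\Omega(\theta^2)$ times the expected penalty of the corresponding strategy. In particular, it is non-negative.

If $a\notin S$, the expected penalty of $\mathcal G_S$ is at least $1/2$. Indeed, this is clear if the opening test fails. Otherwise the first claim is false. The closing test fails unless the last claim is true, so by Lemma 3 the expected penalty is at least $1-e_R\ge1/2$. The same holds for $S'$.

If $S\cap S'$ is non-empty, encoding a common element and playing honestly gives cost zero. Hence there is $\epsilon_0=\Omega(\theta^2/W)$ such that, whenever the sets intersect, every assignment with normalised cost less than $f^*+\epsilon_0$ has $a\in S\cap S'$. Choose $c_1$ so that $c_1\theta^2/W\le\epsilon_0/3$.

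*Communication.* Alice, who holds $S$, simulates the first subtree. Bob, who holds $S'$, simulates all other agents. A single tree edge joins the two parts. After each step, Bob decodes $a$ and sends it to Alice, and each party announces whether it lies in their set. They declare that the sets intersect if they ever find a common element.

They never err on disjoint sets. On intersecting sets they err only if $\rho_T\ge\epsilon_0$, which has probability at most $1/3$ by Markov's inequality. The disjointness bound gives $T(B+n+2)=\Omega(v^k)$, and so $TB=\Omega(v^k/n)$. □

### A.2 Theorems 1 and 2

It remains to choose the parameters. Throughout, $w$ is sufficiently large.

Let $G$ be the least power of two that is at least $\log^2(w\lceil\log v\rceil)$. We will choose a multiple $k$ of $G$ with $2G\le k\le w$, and a power of two $g$ with $256\le g\le G$. Starting from $g$, apply the map
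$$h\mapsto\min\{G,\,2^{\lfloor\sqrt h\rfloor}\}$$
until it reaches $G$, and then append $n$. In this sequence, each term $h$ divides the next term $h'$, and $2h\le h'\le2^{\sqrt h}$. Also, $2^{\lfloor\sqrt h\rfloor}\ge h^2$ for powers of two $h\ge256$. Two applications of the map therefore take $h$ to at least $\min\{G,2^h\}$.

For Theorem 1 this sequence will be $g_0,\dots,g_R$. For Theorem 2 it will be $g_1,\dots,g_R$, with $g_0=1$. In both cases $R=O(\log^*w)$.

Let $q$ be the least power of two that is at least $4(g_0+9R)$, and set
$$L_i=\lceil200\,i^2\ln(g_i+1)\rceil\quad(i<R),\qquad L_R=\lceil200\ln(n+1)\rceil.$$
Then
$$e_R\le\frac14+\frac{16}{200}\Big(1+\frac{\pi^2}6\Big)<\frac12,$$
so Lemma 4 applies. Whenever $g_{i-1}\ge g$, we have $L_i=O(i^2\sqrt{g_{i-1}})$. Since the strides at least double,
$$\sum_{i:\,g_{i-1}\ge g}\frac{L_i}{g_{i-1}}=O(1/\sqrt g). \tag{11}$$

We also have $\sum_iL_i=O(R^3\log G+\log n)=O(\log w)$. A play therefore has $\mathrm{poly}(w)$ instructions, and each draw has $2^{\mathrm{poly}(w)}$ outcomes. So the DCOP has at most $2^{\mathrm{poly}(w)}$ agents and constraints.

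***Proof of Theorem 1.*** Let $K\ge256$ be a constant, to be fixed in terms of $v$ and $\delta$. Let $g_0=g$ be the least power of two that is at least $K\log^*w$. Let $k$ be the largest multiple of $G$ not exceeding $(1-\delta/2)w$.

Give each input group $\lceil\delta k/(8g_0)\rceil$ parity variables. By the Gilbert–Varshamov bound, we can take $\theta>0$ to depend only on $v$ and $\delta$.

Since $R=O(g_0)$, we have $b=O(\log g_0)$. By (11), the last term of (4) is $O(n\log g_0/\sqrt{g_0})$. This is at most $\delta k/8$ if $K$ is large enough. The width is then at most
$$(1+\delta/4)k+g_0\le w.$$

By (2), $W=O(K\log^*w)$, so the regret threshold in Lemma 4 is at least $c(v,\delta)/\log^*w$. Reaching it on every problem of the family requires $TB=\Omega(v^k/n)$. For large $w$, this exceeds $v^{(1-\delta)w}$. □

***Proof of Theorem 2.*** Here $v=2$, $n=k$ and $g_0=1$. Let $g_1=g$ be the least power of two that is at least $\log^{(r)}w$. After $2r$ applications the map has reached $G$, so $R\le2r+2$.

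Let $k$ be the least multiple of $G$ that is at least $2w/\log^{(r)}w$. Use $k$ parity variables, so that $\theta$ is an absolute constant.

We have $b=O(\log(r+1))$ and $L_1=O(\log g)$. By (4) and (11), the width is $O(bk\log g)$. For fixed $r$ this is $o(w)$, and hence at most $w$.

By (2), $W=O(r)$, so the regret threshold in Lemma 4 is at least $c/r$ for an absolute constant $c$. Reaching it on every problem of the family requires $TB=\Omega(2^k/k)$. For large $w$, this exceeds $2^{w/\log^{(r)}w}$. □
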